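# Two-level monotonic recommenders on long chains: polynomial-time learning, and LWE-hardness of one-level methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A multistage recommender predicts, for each pair of stages in a chain of events, whether a user who reached the earlier stage will reach the later one. Dai, Shen and Pan (2021) proposed two-level monotonic latent factor scores for this task. They argued, by counting parameters, that these scores improve on methods that handle each present stage separately. We prove a computational form of this claim.

Suppose that the Bayes rule has the additive latent factor form with bounded norms and a margin, that each stage loses only a small fraction of users, and that the probability of completing the chain is at most one half. Then a one-pass algorithm approaches the Bayes risk in polynomial time. It needs no low-noise condition and no condition on the covariate distribution. If Learning with Errors (LWE) is hard, no polynomial-time method that learns each present stage only from the users who reached it can do the same. Under subexponential hardness, such methods have constant regret.

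For a chain of $T$ stages whose drop-out probabilities and normalized stage effects are at most $1/T$, our regret is $\tilde O\big(\gamma^{-1/2}\{T^{-1}+(J/N)^{1/4}\}\big)$. Here $N$ is the sample size, $J$ a norm bound and $\gamma$ the margin. For worst-case stage weights, the second term is minimax optimal up to a logarithm. The first term can be removed with unlimited computation, but under LWE its exponent is optimal for polynomial-time methods when $\gamma=T^{-a}$ with $0<a\le2$.

## 1 Introduction

Feedback to a recommender often arrives along a chain in which each event requires the previous one. A reader views an article before liking it, a student works through the lessons of a course in order, and a viewer reaches the tenth minute of a video only after the ninth. For every present stage $s$ and later stage $t$, the system must predict whether a user who has reached $s$ will reach $t$.

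Dai, Shen and Pan (2021) observed that the optimal predictions are monotone in two directions. Moving $t$ forward can only turn a positive prediction into a negative one, and so can moving $s$ backward. Ordinal methods use the first property, and standard methods use neither. Dai et al. built both into an additive latent factor model and proposed that the second one makes learning more accurate.

Their theory leaves two questions open. Their error bound concerns the global minimizer of a nonconvex criterion, and it assumes that a small surrogate regret implies a small misclassification regret. Can an efficient algorithm approach the Bayes risk from the model assumption itself? Their comparison with other methods rests on parameter counts and experiments. Is there a provable limitation of one-level methods that the second level overcomes? We answer both questions affirmatively for long chains, under the conditions stated below.

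### 1.1 Literature review and our contributions

Sharing information across stages is common in practice (Wan and McAuley, 2018; Ma et al., 2018). Consistency of ordinal surrogates is understood for unrestricted scores (Pedregosa et al., 2017). A parametric assumption on the Bayes rule alone is the median restriction of Manski (1975). For a single stage, it leads to learning a halfspace under Massart noise whose rate may approach one half. Efficient algorithms for Massart noise reach the upper bound on the noise rate, which can be far above the Bayes risk (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2025). Diakonikolas et al. (2022) showed that this gap is unavoidable under subexponential LWE. The Isotron (Kalai and Sastry, 2009; Kakade et al., 2011) avoids the difficulty by requiring the whole regression function to be a monotone function of one index. We impose no such model on the probabilities.

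Our contributions are as follows.

- **An efficient method (Theorem 1).** Suppose that the Bayes rule is in the additive model, that drop-out is gradual, and that the completion probability is at most one half. We bound the regret of a one-pass algorithm in terms of the margin. Stage effects may vary with the user and the item, and the number of latent factors is arbitrary.
- **A separation (Theorem 2).** Under LWE, there are distributions satisfying these conditions, with a Bayes rule in the exact model of Dai et al., on which every polynomial-time standard or ordinal method fails and our algorithm succeeds.
- **Matching lower bounds (Theorem 3).** On evenly spread chains, and for worst-case weights, one term of our bound is statistically necessary and the other is computationally necessary under LWE.

Several tools are borrowed. Stage-indexed perceptron updates go back to Crammer and Singer (2002), and certificates of suboptimality are central to Chen et al. (2020). Randomizing between two adjacent forecasts comes from calibration and defensive forecasting (Foster, 1999; Vovk et al., 2005), and is related to quantile multicalibration (Jung et al., 2023). The matrix update follows Tsuda et al. (2005) and Hazan et al. (2012), with a second-order correction as in Steinhardt and Liang (2014) and constraints handled in the manner of Cutkosky and Orabona (2018). Our reductions follow the plan of Diakonikolas et al. (2022), who lift LWE samples to a continuous distribution and then take polynomial features; see also Bruna et al. (2021) and Gupte et al. (2022). Our own ingredients are the forward-then-backward path of Section 3 and hard distributions whose Bayes rules are additive for all pairs of stages at once.

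## 2 Multistage classification on a monotonic chain

We observe $N$ independent copies of $(X,S)$. The covariate $X$ describes an observed user–item pair and may include their identities. Its distribution is arbitrary. The variable $S\in\{0,\dots,T\}$ is the last stage reached, so the feedback at stage $t$ is $Y^t=1$ if $S\ge t$ and $Y^t=-1$ otherwise.

Given weights $w_{st}\ge0$ summing to one, the error of scores $f=(f_{st})$ is
$$e(f)=\sum_{0\le s<t\le T}w_{st}\,\mathbb P\big(S\ge s,\ \operatorname{sign}f_{st}(X)\ne Y^t\big),$$
where $\operatorname{sign}0=-1$. Let $e^*$ be the minimum over all measurable scores. We call $e(f)-e^*$ the regret.

### 2.1 Two-level monotonicity

For $0\le s\le t\le T$, put
$$p_t(x)=\mathbb P(S\ge t\mid x),\qquad Z_{st}=Y^t\,\mathbb I(S\ge s),\qquad \mu_{st}(x)=\mathbb E(Z_{st}\mid x)=2p_t(x)-p_s(x).$$
The Bayes rule is $\operatorname{sign}\mu_{st}$, and
$$e(f)-e^*=\sum_{s<t}w_{st}\,\mathbb E\big[|\mu_{st}|\,\mathrm{err}_{st}(f)\big],\qquad \mathrm{err}_{st}(f)=\mathbb I(\mu_{st}\operatorname{sign}f_{st}<0).\tag{1}$$
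The function $\mu_{st}$ is nonincreasing in $t$ and nondecreasing in $s$. This is two-level monotonicity. It is shared by every additive score
$$f_{st}(x)=h^0(x)-\sum_{r=s+1}^th^r(x),\qquad h^0,\dots,h^T\ge0.\tag{2}$$

### 2.2 Additive latent factor scores

Let $\phi(x)$ and $\psi(x)$ be known user and item feature vectors, each of Euclidean norm at most one, with total dimension $\Lambda$. Let $\mathcal M(J,\kappa)$ consist of the scores (2) with $h^r=\langle A_r\phi,B_r\psi\rangle$, for matrices with any number of rows, such that almost surely
$$\sum_{r=0}^T\big(\|A_r\phi\|^2+\|B_r\psi\|^2\big)\le2,\qquad \sum_{r=0}^T\big(\|A_r\|_F^2+\|B_r\|_F^2\big)\le J,\qquad h^1,\dots,h^T\le\kappa.\tag{3}$$
The first condition fixes the scale and gives $\sum_rh^r\le1$, so $\kappa=1$ is always allowed. If the features are the identities of $n$ users and $m$ items, all observed with positive probability, we may take $J=2(n+m)$.

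The model of Dai et al. is
$$h^r=(a\circ b)^\top q_r,\qquad a=A\phi,\quad b=B\psi,\quad q_0=\mathbf 1,\tag{4}$$
with $K$-dimensional factors and nonnegative features and parameters. After rescaling it belongs to $\mathcal M(J,1)$ for some $J$: take $A_r=\operatorname{diag}(q_r)^{1/2}A$ and $B_r=\operatorname{diag}(q_r)^{1/2}B$.

### 2.3 Connection with existing frameworks

Call a method **one-level** if its classifiers for present stage $s$ are computed only from the observations with $S\ge s$. It may use their covariates and all their later feedback, and it may know $N$, the weights and the parameters in our assumptions. Its hypotheses can have any form.

The standard and ordinal frameworks of Dai et al. are both one-level, whether they are fitted by support vector machines, boosting or neural networks.

## 3 Computation

For a present stage $s$, define the **hook**
$$(s,s),\ (s,s+1),\ \dots,\ (s,T),\ (s-1,T),\ \dots,\ (0,T).$$
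It runs forward to the end of the chain and then backward to its beginning. Both $\mu$ and every additive score are nonincreasing along it. An ordinal method sees only the forward part.

The algorithm updates at the place on a hook where its current score changes sign, whether or not it has made a mistake there. Let
$$\Phi(x)=\frac12\begin{pmatrix}0&\phi\psi^\top\\ \psi\phi^\top&0\end{pmatrix},\qquad \ell=\log\{e\Lambda(T+1)\}.$$

**Algorithm 1 (Boundary perceptron).**

**Step 1** (Initialization). Set $\eta=\min\{1,\sqrt{2J\ell/N}\}$ and $\Theta_0=\dots=\Theta_T=0\in\mathbb R^{\Lambda\times\Lambda}$. Carry out Steps 2–4 for each observation $(x,S)$ in turn.

**Step 2** (Scores). Put
$$W_r=\frac{J}{\Lambda(T+1)}\exp(\Theta_r),\qquad \tilde h^r=\langle W_r,\Phi\rangle.$$
Obtain $\hat h^0$ by clipping $\tilde h^0$ to $[0,1]$, and $\hat h^r$, $r\ge1$, by clipping $\tilde h^r$ to $[0,\kappa]$. Define $\hat f$ by (2).

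**Step 3** (Boundary pair). Draw $s$ with probability $\sum_tw_{st}$, and choose a pair $I$ on its hook as follows.

- If $\hat h^0(x)=0$, take $I=(s,s)$.
- If $\hat f_{0T}(x)>0$, take $I=(0,T)$.
- Otherwise there are consecutive pairs $I_+,I_-$ with $\hat f_{I_+}(x)=u>0$ and $\hat f_{I_-}(x)=-v\le0$. Take $I=I_+$ with probability $v/(u+v)$, and $I=I_-$ otherwise.

**Step 4** (Update). Write $I=(s',t')$. Put $c_0=Z_I$, put $c_r=-Z_I$ for $s'<r\le t'$, and put $c_r=0$ for all other $r$. Let $G_r=c_r\Phi(x)$ if $c_r\{\tilde h^r(x)-\hat h^r(x)\}\le0$, and $G_r=0$ otherwise. Add $\eta G_r-\eta^2G_r^2$ to $\Theta_r$.

**Step 5** (Output). Return one of the $N$ scores formed in Step 2, chosen uniformly at random.

Each observation costs $O(T\Lambda^3)$ arithmetic operations. The output has the form (2), so its predictions are two-level monotone at every $x$. Its matrices need not have low rank.

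**Lemma 1.** *Suppose $2J\ell\le N$. Let $\hat f^i$, $I_i$ and $Z^i$ be the score, pair and feedback in round $i$. For every $f\in\mathcal M(J,\kappa)$, almost surely,*
$$\sum_{i=1}^NZ^i_{I_i}\big\{f_{I_i}(x_i)-\hat f^i_{I_i}(x_i)\big\}\le\sqrt{2J\ell N}.$$

## 4 Theory

**Assumption A (Bayes rule).** Some $\bar f\in\mathcal M(J,\kappa)$ satisfies $\bar f_{st}\mu_{st}\ge0$ almost surely for all $s<t$.

**Assumption B (Gradual drop-out).** Almost surely $\mathbb P(S=T\mid X)\le1/2$. Moreover $\mathbb E\,\delta(X)\le\delta$, where $\delta(x)=\max_{r<T}\mathbb P(S=r\mid x)$.

**Assumption C (Margin).** Almost surely $|\bar f_{st}|\ge\gamma|\mu_{st}|$ for all $s<t$.

Assumption C says that the score is not tiny where the outcome is predictable. A hard margin $|\bar f_{st}|\ge\gamma$ implies it. It is not a low-noise condition, since $\mu_{st}$ may be arbitrarily close to zero on any set.

The next lemma explains the choice of $I$. The true score has a positive expected gain there, while the current score gains almost nothing.

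**Lemma 2.** *Under Assumptions A and B, for almost every $x$ and any current score $\hat f$, the pair drawn in Step 3 satisfies*
$$\mathbb E_I\big[\bar f_I\mu_I\big]\ge\sum_{s<t}w_{st}\,\bar f_{st}\mu_{st}\,\mathrm{err}_{st}(\hat f),\qquad \mathbb E_I\big[\hat f_I\mu_I\big]\le\frac{\kappa\,\delta(x)}2.$$

**Theorem 1.** *Suppose Assumptions A and B hold, and let*
$$\varepsilon=\frac{\kappa\delta}2+\sqrt{\frac{2J\ell}N}.$$
*For every $\gamma'>0$, the output of Algorithm 1 satisfies*
$$\mathbb E\,e(\hat f)-e^*\le\sum_{s<t}w_{st}\,\mathbb E\big[|\mu_{st}|\,\mathbb I(|\bar f_{st}|<\gamma')\big]+\frac\varepsilon{\gamma'}.$$
*If Assumption C also holds, then $\mathbb E\,e(\hat f)-e^*\le\sqrt{\varepsilon/\gamma}$.*

The number of stages enters the sampling term only through a logarithm. With identity features, the required sample size is nearly linear in the number of users and items for fixed margin and accuracy.

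Our hardness results use the following form of LWE (Regev, 2009).

**The problem $\mathrm{LWE}_d$.** We receive independent samples $(a,b)$ with $a$ uniform on $[0,1)^d$. In the *planted* case,
$$b=\langle a,\sigma\rangle+\zeta \bmod 1,$$
where $\sigma\in\{\pm1\}^d$ is a uniformly chosen secret common to all samples, and the $\zeta\sim N(0,1/100)$ are independent. In the *null* case, $b$ is uniform and independent of $a$. The task is to identify the case with probability at least $2/3$.

Diakonikolas et al. (2022, Lemma 2.5) prove that their Assumption 2.4, the subexponential hardness of standard LWE, rules out running time $2^{O(d^\beta)}$ for this problem for every $\beta<1$. They allow smaller noise, which can be raised to our level by adding noise. Below, running time counts arithmetic operations on real numbers and covers both training and prediction.

**Theorem 2 (Two levels versus one).** *There are constants $c,C>0$ with the following property. Let $d$ be large, let $1\le M\le\sqrt d$ be an integer, let $T$ be a multiple of four, and give all pairs equal weight. There is a family of distributions, with common features, such that:*

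*(a) Every member satisfies Assumptions A–C with $J=2$, $\kappa=1$, $\delta=4/T$, $\Lambda\le d^{CM}$ and $\gamma=d^{-CM}$. Its Bayes score has the form (4) with $K=2$.*

*(b) A one-level method with running time $\tau$ and expected regret at most $cM/\sqrt d$ on every member yields an algorithm for $\mathrm{LWE}_d$ with running time $\operatorname{poly}(\tau,T,d^M)$.*

Take $T$ and $N$ to be sufficiently large fixed powers of $d^M$, up to rounding. By Theorem 1, Algorithm 1 has regret at most $d^{-M}$ on this family, in time $d^{O(M)}$. Table 1 gives the resulting separations.

| Assumption on $\mathrm{LWE}_d$ | $M$ | Regret of Algorithm 1 in time $d^{O(M)}$ | Regret that no one-level method guarantees in time $d^{O(M)}$ |
|---|---|---|---|
| No polynomial-time algorithm | $1$ | $1/d$ | $c/\sqrt d$ |
| No algorithm with time $2^{d^\beta}$, for some $\beta>1/2$ | $\lfloor\sqrt d\rfloor$ | $d^{-\lfloor\sqrt d\rfloor}$ | $c/2$ |

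*Table 1: Consequences of Theorems 1 and 2. In both rows, time $d^{O(M)}$ is polynomial in the size of the learning problem.*

The obstruction is purely computational. Under Assumptions A and C, each Bayes rule is a halfspace in $\phi\otimes\psi$. Minimizing the empirical error separately for each pair is therefore a one-level method with regret $O(\Lambda/\sqrt N)$, by the usual VC bound.

The hard step for a one-level method resembles censored median regression (Powell, 1986). Most users who reach a late stage may go on to finish, so the forward path can end before $\mu$ changes sign. The backward part of the hook supplies the missing sign change. The proof also shows that the first condition in Assumption B cannot be dropped, for any method.

We finally ask whether the bound of Theorem 1 can be improved. Call a chain **evenly spread** if Assumptions A–C hold with $\kappa=\delta=1/T$. Theorem 1 then gives
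$$\mathbb E\,e(\hat f)-e^*\le\frac1{T\sqrt\gamma}+\Big(\frac{2J\ell}{N\gamma^2}\Big)^{1/4}.\tag{5}$$

**Theorem 3 (Both terms are necessary).**

*(a) Suppose $\mathrm{LWE}_d$ has no polynomial-time algorithm. Fix $a\in(0,2]$ and $\epsilon>0$, and let $\gamma=T^{-a}$. No method with running time $\operatorname{poly}(T)$ has expected regret at most*
$$T^{-\epsilon}\cdot\frac1{T\sqrt\gamma}$$
*for all large $T$, all weights, and all evenly spread chains with $J=2$ and $\Lambda\le T^\epsilon$.*

*(b) Let $T=3L$ with $L\ge3$ odd, and let $J\ge4$ and $\gamma\le1/44$. There are weights and features, with $\Lambda=\operatorname{poly}(J,N,1/\gamma)$, for which every method has expected regret at least $c\min\{1,(J/(N\gamma^2))^{1/4}\}$ on some evenly spread chain. Here $c>0$ is an absolute constant.*

Under LWE, the threshold for efficient learning therefore lies at $T\approx\gamma^{-1/2}$. For $a<2$, polynomial-time regret decays as a power of $T$, with optimal exponent $1-a/2$. For $a=2$, no positive power is attainable.

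Theorem 3 concerns the class $\mathcal M(J,\kappa)$, in which stage effects are nonnegative but their coefficients need not be. Its weights are concentrated on one pair. We do not claim that (5) is optimal for the smaller class (4) or for equal weights. Our upper bound is also uninformative for a short chain with large drop-out at each step.

## 5 An example

We give an exact calculation rather than a simulation. It shows that a long chain does not by itself repair the hinge criterion.

Let $T=3L$ and $|g|\le1/16$. Define a distribution $\Pi_g$ for $S$ by spreading each of the following masses uniformly over its block.

| Block | $0,\dots,L-1$ | $L,\dots,2L-1$ | $2L,\dots,3L-1$ | $T$ |
|---|---|---|---|---|
| Mass | $1/4$ | $3/16-g/2$ | $1/8$ | $7/16+g/2$ |

Assumption B holds with $\delta=1/T$. Put $c_{st}=5/8-(t-s)/(4L)$. Then
$$\mu_{st}=g+c_{st}\quad\text{if }s\le L\text{ and }t\ge2L;\qquad \mu_{st}\ge0\text{ and }c_{st}\ge\tfrac18\quad\text{otherwise.}\tag{6}$$
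The first formula follows by substitution. For the second, use $\mu_{st}\ge2p_{2L}-1=1/8+g$ when $t<2L$, and $\mu_{st}\ge2p_T-p_L=1/8+g$ when $s>L$.

With no covariates, $\bar f_{st}=(g+c_{st})/2$ shows that this chain is evenly spread, with $J=2$ and $\gamma=1/32$.

**Proposition 1.** *Let $S\sim\Pi_{1/32}$, and put weight $1/4$ on each of $(0,T)$, $(0,2L)$, $(L,T)$ and $(L,2L)$. For every $L$, each minimizer of the population hinge risk $\sum w_{st}\mathbb E[\mathbb I(S\ge s)(1-Y^tf_{st})_+]$ over additive scores has regret $3/128$.*

Thus the Fisher consistency in Lemma 2 of Dai et al., which holds for unrestricted scores, can fail once (2) is imposed. On the same example, (5) tends to zero whenever $T\to\infty$ and $N/\log T\to\infty$.

## Technical proofs

**Proof of Lemma 1.** Let $U_r=[A_r\ B_r]^\top[A_r\ B_r]$, so that $h^r=\langle U_r,\Phi\rangle$. Write $U,W,G,\Theta$ for the block diagonal matrices with blocks $U_r,W_r,G_r,\Theta_r$. By (3), $\operatorname{tr}U\le J$, and
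$$\langle U,G^2\rangle\le\frac14\sum_r\big(\|\psi\|^2\|A_r\phi\|^2+\|\phi\|^2\|B_r\psi\|^2\big)\le\frac12.$$

We have $\|\eta G\|\le1/2$, and $e^{u-u^2}\le1+u$ for $u\ge-1/2$. The Golden–Thompson inequality therefore gives
$$\operatorname{tr}W^{i+1}\le\operatorname{tr}W^i+\eta\langle W^i,G^i\rangle,\qquad \operatorname{tr}W^1=J.$$
Apply Klein's inequality, $\operatorname{tr}(U\log U-U\log W-U+W)\ge0$, with $W=W^{N+1}$. Since the eigenvalues of $U$ are at most $J$, it yields
$$\langle U,\Theta^{N+1}\rangle\le J\log\{\Lambda(T+1)\}+\operatorname{tr}W^{N+1}.$$
Substituting $\Theta^{N+1}=\sum_i\{\eta G^i-\eta^2(G^i)^2\}$, we obtain
$$\sum_i\langle U-W^i,G^i\rangle\le\frac{J\ell}\eta+\frac{\eta N}2=\sqrt{2J\ell N}.$$

It remains to show that in each round
$$\langle U_r-W_r,G_r\rangle\ge c_r(h^r-\hat h^r),$$
because the right sides sum over $r$ to $Z_I(f_I-\hat f_I)$. If $c_r(\tilde h^r-\hat h^r)\le0$, the left side equals $c_r(h^r-\tilde h^r)$ and the inequality follows. Otherwise the left side is zero. In that case the right side is nonpositive, since $h^r$ lies in the clipping interval and hence $(\tilde h^r-\hat h^r)(h^r-\hat h^r)\le0$. ∎

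**Proof of Lemma 2.** Condition on the draw of $s$. The product $\bar f\mu$ is nonnegative everywhere on the hook, including at $(s,s)$.

Suppose $\hat f_{st}>0$ and $\mu_{st}<0$. Every possible $I$ lies at or after $(s,t)$ on the hook, so
$$\mu_I\le\mu_{st}<0,\qquad \bar f_I\le\bar f_{st}\le0.$$
Suppose instead that $\hat f_{st}\le0$ and $\mu_{st}>0$. Every possible $I$ lies at or before $(s,t)$, and all these inequalities are reversed. In either case $\bar f_I\mu_I\ge\bar f_{st}\mu_{st}$. Hence
$$\bar f_I\mu_I\ge\max_t\ \bar f_{st}\mu_{st}\,\mathrm{err}_{st}(\hat f),$$
and averaging over $s$ proves the first claim.

For the second claim, consider the three cases of Step 3. In the first, $\hat f_I=0$. In the second, $\hat f_I>0$ and $\mu_I=2p_T-1\le0$. In the third,
$$\mathbb E_I[\hat f_I\mu_I]=\frac{uv}{u+v}(\mu_{I_+}-\mu_{I_-}).$$
Here $u+v$ equals a single stage effect, so $uv/(u+v)\le\kappa/4$. A forward step from $t$ to $t+1$ lowers $\mu$ by $2\mathbb P(S=t\mid x)$. A backward step from $r+1$ to $r$ lowers it by $\mathbb P(S=r\mid x)$. Both are at most $2\delta(x)$. ∎

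**Proof of Theorem 1.** The score $\hat f^i$ depends only on earlier rounds, and $I_i$ is drawn without using $S_i$. Thus the conditional mean of $Z^i_{I_i}$, given the past, $x_i$ and $I_i$, is $\mu_{I_i}(x_i)$. Take expectations in Lemma 1 with $f=\bar f$, and apply Lemma 2. This gives
$$\mathbb E\sum_{s<t}w_{st}\,|\bar f_{st}|\,|\mu_{st}|\,\mathrm{err}_{st}(\hat f)\le\varepsilon.\tag{7}$$
If $2J\ell>N$, then (7) holds trivially because its left side is at most one.

Splitting (1) according to whether $|\bar f_{st}|<\gamma'$ proves the first bound. Under Assumption C, (7) gives $\mathbb E\sum w_{st}\mu_{st}^2\,\mathrm{err}_{st}(\hat f)\le\varepsilon/\gamma$. The Cauchy–Schwarz inequality proves the second bound. ∎

### Tools for the reductions

Write
$$\mathcal Fg(\omega)=\int g(z)e^{-2\pi i\omega z}\,dz,\qquad \|g\|_A=\int|\mathcal Fg|.$$
Call a real function $g$ **admissible** if $\|g\|_A\le1/2$ and $\mathcal Fg=0$ on $(-1/4,1/4)$.

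Fix an even Schwartz function $k$ such that $0\le\mathcal Fk\le1$, with $\mathcal Fk=1$ on $[-1/4,1/4]$ and $\mathcal Fk=0$ outside $(-1/2,1/2)$. Fix also a smooth 1-periodic function $\chi$ with values in $[0,3]$ and mean one, supported on $\mathbb Z+[1/4,3/4]$. Define
$$\mathcal Hg=g-(g*k)\chi.$$
Expand $\chi$ in its Fourier series. Only the constant term contributes to frequencies in $(-1/4,1/4)$, so $\mathcal F\mathcal Hg$ vanishes there. Also $\|\mathcal Hg\|_A\le C\|g\|_A$, and $\mathcal Hg=g$ wherever $\chi=0$.

Let
$$\varphi(u)=\frac3{16}\Big(\frac{\sin(\pi u/8)}{\pi u/8}\Big)^4.$$
This is a symmetric probability density with variance $48/\pi^2<5$. Its Fourier transform vanishes outside $(-1/4,1/4)$. Let $\nu$ be the law of $\xi\in\mathbb R^d$ with independent coordinates of density $\varphi$, conditioned on $\|\xi\|_\infty\le d$. Throughout, $z=\langle\sigma,\xi\rangle$.

**Lemma 3.** *(a) For large $d$ and every $\sigma$, the density of $z$ under $\nu$ is at least $c/\sqrt d$ on $[-\sqrt d,\sqrt d]$.*

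*(b) Given an admissible $g$, one can turn $\mathrm{LWE}_d$ samples into independent pairs $(\xi,y)$ with $\xi\sim\nu$ and $y\in\{\pm1\}$, using $O(1)$ samples per pair on average. In the planted case $\mathbb E(y\mid\xi)=g(z)$, and in the null case $\mathbb E(y\mid\xi)=0$.*

**Proof.** (a) Before conditioning, the bound follows from the local limit theorem for densities (Feller, 1971, Section XV.5). The event $|\xi_l|>d$ contributes at most $\mathbb P(|\xi_l|>d)\sup\varphi\le d^{-2}$ to the density of $z$. Removing these $d$ events therefore lowers the density by at most $1/d$.

(b) Let $\vartheta(\omega)=\arg\mathcal Fg(\omega)$. Fourier inversion gives
$$g(z)=2\int_{1/4}^\infty|\mathcal Fg(\omega)|\cos\{2\pi\omega z+\vartheta(\omega)\}\,d\omega.\tag{8}$$
Given a sample $(a,b)$, draw $\omega\ge1/4$ with density $2|\mathcal Fg|/\|g\|_A$. By Poisson summation,
$$\sum_{m\in\mathbb Z}\omega^{-1}\varphi\big((a_l+m)/\omega\big)=1.$$
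Draw $m_l$ with these probabilities, and put $\xi_l=(a_l+m_l)/\omega$. Whatever the value of $\omega$, the coordinates of $\xi$ are independent with density $\varphi$. Thus $\xi$ is independent of $\omega$.

In the planted case, $b\equiv\omega z+\zeta\pmod1$. Let $\lambda=\mathbb E\cos(2\pi\zeta)=e^{-\pi^2/50}>3/4$, and draw $y$ with mean
$$\lambda^{-1}\|g\|_A\cos\{2\pi b+\vartheta(\omega)\}.$$
By (8), $\mathbb E(y\mid\xi)=g(z)$. In the null case $b$ is uniform, and the conditional mean is zero. Finally, discard the pair if $\|\xi\|_\infty>d$. This has probability at most $5/d$. ∎

This procedure can be implemented efficiently. Each $g$ used below is explicit and does not depend on $\sigma$. Together with its first two derivatives, it is bounded by $\Gamma(1+|z|)^{-3}$, where $\Gamma$ is polynomial in $M$ or $T$. Hence $\mathcal Fg$ is $O(\Gamma)$-Lipschitz, is $O(\Gamma/\omega^2)$, and can be computed by quadrature. We may replace (8) by a Riemann sum with $\operatorname{poly}(\Gamma,d,1/\iota)$ terms and uniform error $\iota$ on $|z|\le d^2$. Each pair is then generated to total variation distance $O(\iota)$. Taking $\iota$ much smaller than the reciprocal of the number of pairs makes the total effect negligible.

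**Lemma 4.** *For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients. Let $D\ge1$ and $d\ge3$. There are nonnegative features, independent of $\sigma$ and with $\Lambda\le2(d+1)^D+1$, with the following properties.*

*(a) If $\deg P\le D$, then $P(z)+d^{2D}|P|$ is a nonnegative combination of the entries of $\phi$.*

*(b) Let $f$ have the form (2) with $h^r=P_r(z)\ge0$ and $\deg P_r\le D$. Put $B=d^{4D}\sum_r|P_r|$. Then $f/B\in\mathcal M(2,\kappa)$ with $\kappa=\max_{r\ge1}|P_r|/\sum_r|P_r|$.*

**Proof.** Take $\psi=1$. Let $\phi$ list the functions $\{1\pm m(\xi/d)\}/(2\sqrt p)$, where $m$ ranges over monomials of degree at most $D$ and $p\le2(d+1)^D$ is the length of the list.

Expand $P(z)=\sum_mb_m\,m(\xi/d)$. Then $\sum|b_m|\le d^{2D}|P|$. Since
$$P(z)+\sum_m|b_m|=\sum_m|b_m|\{1+\operatorname{sign}(b_m)\,m(\xi/d)\}$$
and the constant function is a feature, (a) follows.

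The same expansion gives $P_r(z)/B=\langle\beta_r,\phi\rangle$ with
$$\|\beta_r\|\le\frac{2\sqrt p\,d^{2D}|P_r|}B\le\frac{|P_r|}{\sum_{r'}|P_{r'}|}.$$
For (b), take $A_r=\beta_r^\top/\|\beta_r\|^{1/2}$ and $B_r=\|\beta_r\|^{1/2}$, with both zero if $\beta_r=0$. ∎

**Lemma 5.** *Suppose $\mathrm{LWE}_d$ samples can be turned into independent labeled examples $(\xi,Y)$ such that $\mathbb E(Y\mid\xi)\ge0$ in the null case, and $\mathbb E\{-\mathbb E(Y\mid\xi)\}_+\ge\Delta$ in the planted case. Suppose we can produce $n_0$ classifiers such that, in the planted case, with probability at least $0.9$ one of them has regret at most $\Delta/10$. Then $O(\Delta^{-2}\log2n_0)$ further examples suffice to solve $\mathrm{LWE}_d$.*

**Proof.** For a classifier $h$, put $V(h)=\mathbb E[Y\,\mathbb I(h(\xi)=-1)]$. Its regret is $V(h)+\mathbb E\{-\mathbb E(Y\mid\xi)\}_+$. In the null case, $V(h)\ge0$ for every $h$. In the planted case, the good classifier has $V(h)\le-0.9\Delta$. By Hoeffding's inequality, fresh examples estimate all $n_0$ values to within $\Delta/4$ with probability $0.99$. Declare the planted case if some estimate is below $-\Delta/2$. ∎

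In the reductions, any run of a learning method that exceeds its time bound is stopped and given a default output.

### The separation

The next lemma builds a function that agrees with a polynomial where it is small, yet differs from a constant only at high frequencies.

**Lemma 6.** *There are constants $\alpha\in(0,1/4]$ and $c,C>0$ such that, for every integer $M\ge1$, there are a polynomial $P\ge3/4$ and a function $q:\mathbb R\to[3/4,3/2]$ with the following properties.*

*(i) $\deg P\le CM$ and $|P|\le C$.*

*(ii) $q=P$ where $P\le1$, and $1\le q\le P$ where $P>1$.*

*(iii) $2(q-1-\alpha)$ is admissible.*

*(iv) $q\le1-\alpha/2$ on a subset of $[-M,M]$ of Lebesgue measure at least $cM$.*

**Proof.** Let $\rho\le1/4$ be a small constant, and put
$$U_0(z)=\rho^{-2}(1-\cos2\pi z)+(z/M)^2.$$
Obtain $U$ by replacing $1-\cos2\pi z$ with its Taylor polynomial of degree $D\equiv2\pmod4$. These Taylor polynomials are upper bounds on the whole line, so $U\ge U_0$. Choose $D=O(M)$ large enough that $U-U_0$ and its derivative are at most $1/(8M)$ in absolute value on $[-2M,2M]$. The coefficients satisfy $|U|\le\rho^{-2}e^{2\pi}+1$.

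Let $\Psi$ be the convolution of $(2-u)_+$ with a smooth even probability density supported on $[-1,1]$. Then $\Psi(u)=2-u$ for $u\le1$, and $\Psi(u)=0$ for $u\ge3$. For $u\ge1$ we have $(2-u)_+\le\Psi(u)\le1$. Define
$$G=2-\mathcal H[\Psi(U)],\qquad P=1+\alpha(U-1),\qquad q=1+\alpha(G-1).$$
Part (i) is immediate.

For (ii), note that $1-\cos2\pi z\ge8\operatorname{dist}(z,\mathbb Z)^2$. Hence $\Psi(U)$, which lies in $[0,2]$, vanishes outside $\mathbb Z+[-\rho,\rho]$. Since $k$ is a Schwartz function, $|\Psi(U)*k|\le C\rho$. Fix $\rho$ so that this is at most $1/3$.

- On the support of $\chi$, we have $U\ge\rho^{-2}\ge3$ and $\Psi(U)=0$. Thus $1\le G\le3\le U$.
- Elsewhere $G=2-\Psi(U)$. This equals $U$ if $U\le1$, and lies in $[1,\min(U,2)]$ if $U>1$.

This proves (ii) and the stated range of $q$.

For (iii), we have $2(q-1-\alpha)=-2\alpha\mathcal H[\Psi(U)]$. It suffices to bound $\|\Psi(U)\|_A$ uniformly in $M$ and then take $\alpha$ small. Write $\Psi(U_0(z))=F(z/M,z)$, where $F$ is a fixed smooth function, compactly supported in its first argument and periodic in its second. Its Fourier series $F(v,z)=\sum_lF_l(v)e^{2\pi ilz}$ satisfies $\sum_l\|F_l\|_A<\infty$. The norm $\|\cdot\|_A$ is invariant under dilation and modulation, so $\|\Psi(U_0)\|_A\le C$.

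The difference $\Psi(U)-\Psi(U_0)$ is supported on $[-2M,2M]$, where it and its derivative are $O(1/M)$. The inequality $\|g\|_A\le C(\|g\|_2+\|g'\|_2)$ bounds its norm by a constant as well.

For (iv), suppose $|z|\le M/2$ and $\operatorname{dist}(z,\mathbb Z)\le\rho/(4\pi)$. Then $U\le1/8+1/4+1/8=1/2$, and so $q\le1-\alpha/2$. ∎

**Proof of Theorem 2.** Write $T=4L$, and take $P$ and $q$ from Lemma 6, evaluated at $z$. For each $\sigma$, let the joint law of $(\xi,S)$ be proportional to $\nu(d\xi)$ times the following masses, each spread uniformly over its block:
$$(q-1)_+\ \text{ on }\{0,\dots,L-1\},\qquad 1\ \text{ on }\{2L,\dots,3L-1\},\qquad q\ \text{ on }\{T\}.$$
Let $Q=1+q+(q-1)_+$ be the total mass. Then $p_T=q/Q\le1/2$, with equality when $q\ge1$. Each drop-out probability is at most $1/L$. Thus Assumption B holds.

*The Bayes score.* Let $v_t$ be the fraction of the block $\{2L,\dots,3L-1\}$ that lies strictly below $t$. Let $D=\deg P$ and $B_0=d^{2D}|P|$, so that $B_0\ge P(z)$. Put
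$$\theta_t=\begin{cases}v_t,&v_t\le1/2,\\ 2v_t+B_0,&v_t>1/2,\end{cases}\qquad f_{st}=P(z)+B_0+1-(\theta_t-\theta_s).$$
The sequence $\theta_t$ is nondecreasing. By Lemma 4(a), $f$ has the form (4) with
$$a=(P(z)+B_0,\,1),\qquad b=(1,1),\qquad q_r=(0,\,\theta_r-\theta_{r-1}).$$
We check that $f_{st}\mu_{st}\ge0$ and $|f_{st}|\ge|\mu_{st}|$.

First suppose $v_s\le1/2<v_t$. Then
$$f_{st}=P+1-2v_t+v_s,\qquad Q\mu_{st}=q+1-2v_t+v_s-e_s,$$
where $e_s\in[0,(q-1)_+]$ is the mass of the first block at or above $s$. If $P\le1$, then $q=P$ and $e_s=0$, so $Q\mu_{st}=f_{st}$. If $P>1$, then $1\le q\le P$, so $0\le Q\mu_{st}\le f_{st}$. Since $Q\ge1$, the claim holds in both cases.

For every other pair, $\theta_t-\theta_s\le1$ and $2v_t-v_s\le3/2$. Hence $f_{st}\ge P+B_0\ge1$. If $q\ge1$, then $\mu_{st}\ge2p_T-1=0$. If $q<1$, then $Q\mu_{st}=q+1-2v_t+v_s>0$. Thus $0\le\mu_{st}\le1\le f_{st}$.

Lemma 4(b) now applies with $B\le Cd^{6D}\le d^{C'M}$. This proves (a).

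*The reduction.* Call $(s,t)$ hard if $L\le s\le2L$ and $3L\le t\le T$. At least one eighth of all pairs are hard. For each of them, $\mathbb P(S\ge s)\ge1/2$. Conditionally on $S\ge s$, the law of $(\xi,S)$ is proportional to $\nu(d\xi)$ times mass $1$ on the block $\{2L,\dots,3L-1\}$ and mass $q$ on $\{T\}$.

We can simulate this conditional law. Draw $(\xi,y)$ by Lemma 3 with $g=2(q-1-\alpha)$. Then do the following.

- With probability $(2+2\alpha+y)/8$, output $(\xi,T)$.
- With probability $1/4$, output $\xi$ with a uniform element of $\{2L,\dots,3L-1\}$.
- Otherwise, start again.

Given $\xi$, the first option has probability $q/4$ in the planted case, as required. In the null case, $q$ is replaced by $1+\alpha$, so the label $Y^t$ has a positive conditional mean. In the planted case, Lemmas 3(a) and 6(iv) show that under the conditional law
$$\mathbb E\{-\mathbb E(Y^t\mid\xi)\}_+=\frac{\mathbb E_\nu(1-q)_+}{\mathbb E_\nu(1+q)}\ge\Delta:=\frac{c_1M}{\sqrt d}$$
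for a constant $c_1>0$.

Suppose a one-level method, using $N\le\tau$ observations, has expected regret at most $\Delta/1600$. Then some hard pair has expected regret at most $\Delta/100$ under the conditional law. The same bound holds conditionally on some value $N'\le N$ of the number of observations with $S\ge s$. Given that number, those observations are independent draws from the conditional law.

Run the method on simulated data for every hard pair and every $N'\le N$. By Markov's inequality, with probability at least $0.9$ one of the resulting classifiers has regret at most $\Delta/10$. Lemma 5 proves (b). ∎

If the first block is given no mass, the verification of Assumptions A and C and of the drop-out bound still goes through. The entire sample can then be simulated, so the hardness applies to all methods. This justifies the remark in Section 4 about the first condition in Assumption B.

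### Optimality and the example

**Proof of Theorem 3(a).** Decreasing $\epsilon$ strengthens the claim, so assume $\epsilon<a/4$. Fix an integer $j\ge\max(3,4/\epsilon)$. Constants in this proof may depend on $j$. For large $d$, choose an odd $L$ with $T=3L\asymp d^{32j/\epsilon}$. Define $\alpha$ and $\rho$ by
$$\alpha=T^{a/2-1-\epsilon/4},\qquad 4\alpha(4\rho)^j=\frac1{16L}.$$
Then $\alpha\to0$ and $\alpha T\to\infty$. Also $\rho^j\asymp(\alpha T)^{-1}$, so $\rho\to0$ and $\rho\ge cT^{-\epsilon/4}$. Put
$$R(z)=(1+z^2/\rho^2)^j,\qquad P(z)=\alpha\operatorname{Re}(1+iz/\rho)^j,\qquad g_0=P/R,\qquad g=\mathcal Hg_0.$$

If $V$ has the gamma distribution with shape $j$ and unit scale, then
$$g_0(z)=\alpha\operatorname{Re}(1-iz/\rho)^{-j}=\alpha\,\mathbb E\cos(zV/\rho).$$
Hence $\|g_0\|_A\le\alpha$, and $16g$ is admissible for large $d$. The same representation gives
$$|g_0*k|\le\alpha\,\mathbb P(V\le\pi\rho)\le\alpha(\pi\rho)^j.$$
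On the support of $\chi$ we have $|z|\ge1/4$, and so $|g_0|\le\alpha(4\rho)^j$. Consequently, at every $z$,
$$g=g_0\qquad\text{or}\qquad\max(|g|,|g_0|)\le\frac1{16L}.\tag{9}$$

*The distribution.* Let $\xi\sim\nu$ and $S\mid\xi\sim\Pi_{g(z)}$. Take
$$h^0=P+\tfrac58R,\qquad h^1=\dots=h^T=\frac R{4L},\qquad\text{so that}\qquad f_{st}=R\,(g_0+c_{st}).$$
All these effects are nonnegative, and $R\ge1$.

Since $L$ is odd, every $c_{st}$ is an odd multiple of $1/(8L)$. For $s\le L$ and $t\ge2L$, (6) and (9) show that $f_{st}$ and $\mu_{st}$ have the same sign and that $|f_{st}|\ge|\mu_{st}|/3$. For all other pairs, $f_{st}\ge1/16$ and $0\le\mu_{st}\le1$.

Apply Lemma 4(b) with $D=2j$. It gives $\kappa\le1/T$, $\Lambda\le T^\epsilon$, and
$$B\le Cd^{8j}\rho^{-2j}\le CT^{\epsilon/4}(\alpha T)^2=CT^{a-\epsilon/4}.$$
For large $d$ we have $16B\le T^a$. The chain is therefore evenly spread with $\gamma=T^{-a}$.

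*The reduction.* The law $\Pi_g$ is affine in $g$. We can thus simulate a full observation by drawing $(\xi,y)$ from Lemma 3 with the function $16g$, and then drawing $S\sim\Pi_{y/16}$. In the null case this gives $S\sim\Pi_0$ independently of $\xi$.

Put all the weight on $(0,t_0)$, where $t_0=(5L-1)/2$. By (6), the conditional mean of $Y^{t_0}$ is $g(z)+1/(8L)$ in the planted case, and $1/(8L)>0$ in the null case.

With $z=\rho\tan\vartheta$, we have $g_0=\alpha\cos^j\vartheta\,\cos j\vartheta$. For $2\pi/3\le j\vartheta\le\pi$, this is at most $-2^{-j-1}\alpha$. The corresponding values of $z$ form an interval of length at least $c\rho$ inside $[0,2\rho]$, where $g=g_0$. Since $\alpha L\to\infty$, Lemma 3(a) gives
$$\mathbb E(-\mu_{0t_0})_+\ge\frac{c\alpha\rho}{\sqrt d}\ge c'\,T^{a/2-1-3\epsilon/4}=:\Delta.$$
For large $d$, the assumed regret $T^{a/2-1-\epsilon}$ is below $\Delta/100$. Markov's inequality and Lemma 5 then solve $\mathrm{LWE}_d$ in time $\operatorname{poly}(T)=\operatorname{poly}(d)$, a contradiction. ∎

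**Proof of Theorem 3(b).** For a small constant $c_0\le1/64$, put
$$\alpha=c_0\min\{1,(J/(N\gamma^2))^{1/4}\},\qquad \lambda=16\gamma\alpha,\qquad n=\lfloor J/2\rfloor-1,\qquad m=\lfloor1/(4\lambda^2)\rfloor.$$
Let $X=(i,j)$ be uniform over $n$ users and $m$ items, with features $\phi=(1,e_i)/\sqrt2$ and $\psi=(1,e_j)/\sqrt2$. For a sign matrix $(\sigma_{ij})$, let
$$S\mid(i,j)\sim\Pi_{g_{ij}},\qquad g_{ij}=\alpha\sigma_{ij}-\frac1{8L}.$$
Here $|g_{ij}|\le1/16$. By (6), the score $\bar f_{st}=16\gamma(g_{ij}+c_{st})$ has the correct signs and satisfies Assumption C. Its stage effects equal $12\gamma/T\le1/T$.

We verify the two norm conditions in (3). The constant parts of $\bar h^0,\dots,\bar h^T$ sum to at most $22\gamma\le1/2$. Represented through the intercept features, they contribute at most $1$ to the first sum and at most $2$ to the second.

The remaining part of $\bar h^0$ is $\lambda\sigma_{ij}$. If $m\le n$, use the user factors $\sqrt2\lambda\sigma_{i\cdot}$ and the item factors $e_j/\sqrt2$. If $m>n$, use the user factors $e_i/\sqrt2$ and the item factors $\sqrt2\lambda\sigma_{\cdot j}$. In both cases every factor has squared norm at most $1/2$, and the squared norms total at most $n$. This part contributes at most $1$ to the first sum and at most $2n$ to the second. Since $2n+2\le J$, the chain is evenly spread.

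Put all the weight on $(0,t_0)$ as above, where $\mu_{0t_0}=\alpha\sigma_{ij}$. The regret is $\alpha$ times the fraction of wrongly predicted signs. Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most
$$\frac{CN\alpha^2}{nm}\le\frac{C'N\alpha^4\gamma^2}J\le\frac12$$
when $c_0$ is small. By Pinsker's inequality, under a uniform prior each sign is predicted wrongly with probability at least $1/4$. The average regret is therefore at least $\alpha/4$. ∎

**Proof of Proposition 1.** The hinge risk of the pair $(s,t)$ is
$$H_{st}(u)=p_t(1-u)_++(p_s-p_t)(1+u)_+.$$
Its left and right derivatives at $u=1$ are $-\mu_{st}$ and $p_s-p_t$. For the pairs $(0,T)$, $(L,2L)$, $(0,2L)$ and $(L,T)$, the left derivatives are $3/32$, $-13/32$, $-5/32$ and $-5/32$. Every right derivative is at least $11/64$.

The numbers $\lambda_{st}=1/8,\ 1/8,\ -1/8,\ -1/8$ therefore lie strictly inside the four subdifferentials. It follows that
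$$H_{st}(u)-H_{st}(1)\ge\lambda_{st}(u-1),$$
with equality only at $u=1$. Every additive score satisfies $f_{0T}+f_{L,2L}=f_{0,2L}+f_{LT}$, so the four right sides sum to zero at $u=f_{st}$.

The constant score $1$ is additive. Hence every minimizer equals $1$ on all four pairs. It misclassifies only $(0,T)$, and its regret is $\frac14\cdot\frac3{32}=\frac3{128}$. ∎
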